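# Size and Accuracy of Robust LP Approximations of Robust Geometric Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsiung, Kim, and Boyd approximate a robust geometric program by a robust linear program (LP), after splitting each $k$-term constraint into two-term constraints. We determine how far this approach can be improved. We consider all conservative approximations of a $k$-term constraint by $r$ robust inequalities that are linear in the $k$ arguments of the log-sum-exp function. Any auxiliary variables are allowed, provided they do not depend on the uncertain parameters.

For every $k\ge2$ and $\epsilon>0$, the least $r$ that guarantees error $\epsilon$ for all uncertainty sets is
$$\bigl(1+W_0(-e^{-1-\epsilon})\bigr)^{-(k-1)},$$
up to a factor polynomial in $k$ and independent of $\epsilon$. Here $W_0$ is the Lambert function. When $r/k\to\infty$ and $\log r=o(k)$, the best worst-case factor $e^\epsilon$ is $(1+o(1))\,k/(e\log(r/k))$. Both lower bounds are unconditional, and they hold already for box uncertainty. Both upper bounds are achieved without auxiliary variables.

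**Key words:** Robust geometric programming, robust linear programming, piecewise-linear approximation, lower bounds, Lambert function, Landau distribution.

## 1 Introduction

### 1.1 Robust geometric programming

Let $\mathbf{lse}(z)=\log(e^{z_1}+\cdots+e^{z_k})$. An inequality constraint of a robust geometric program (RGP) reads
$$\sup_{u\in\mathcal U}\mathbf{lse}(z(u))\le0,\qquad z(u)=\tilde A(u)y+\tilde b(u)\in\mathbf R^k. \tag{1}$$
The vector $y$ is the decision variable, and $\tilde A,\tilde b$ are affine in a parameter $u\in\mathcal U\subseteq\mathbf R^L$. We study one such constraint, and regard the affine map $z(\cdot)$ as its data.

Hsiung, Kim, and Boyd [HKB08] observed that replacing $\mathbf{lse}$ by a convex piecewise-linear (PWL) function turns (1) into robust linear inequalities. They found the best PWL approximations for $k=2$. For larger $k$ they noted that the number of pieces grows rapidly, and used a conservative chain of two-term constraints instead. They proposed larger groups of terms as future work.

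Chassein and Goerigk [CG14] later showed that robust geometric programming in posynomial form is co-NP hard. Further conservative approximations appear in [SBH18, RHB+18]. Without uncertainty, auxiliary variables greatly reduce the size of polyhedral approximations [BTN01, YX21]. To our knowledge, it was not known how many robust inequalities a given accuracy requires as $k$ grows, or whether auxiliary variables reduce this number.

### 1.2 Robust LP approximations

A *robust LP approximation of size $r$* consists of a set $\mathcal W$ and maps $f_j:\mathcal W\to\mathbf R^k$, $g_j:\mathcal W\to\mathbf R$. It replaces (1) by the condition that some $w\in\mathcal W$ satisfies
$$\sup_{u\in\mathcal U}\bigl(f_j(w)^Tz(u)+g_j(w)\bigr)\le0,\qquad j=1,\ldots,r. \tag{2}$$
The set $\mathcal W$ represents the auxiliary variables and any constraints among them. These are not counted in the size. The objects $\mathcal W,f_j,g_j$ are arbitrary and may depend on $k$ and $\mathcal U$. The choice of $w$ may also depend on $z(\cdot)$.

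The approximation is *conservative* if (2) implies (1) for every affine map $z(\cdot)$. Since constant maps are allowed, this is equivalent to
$$\max_j\bigl(f_j(w)^Tz+g_j(w)\bigr)\le0\ \Longrightarrow\ \mathbf{lse}(z)\le0,\qquad\text{for all }w\in\mathcal W,\ z\in\mathbf R^k. \tag{3}$$
It has *error at most $\epsilon$ for $\mathcal U$* if (2) is feasible whenever $\sup_{u\in\mathcal U}\mathbf{lse}(z(u))\le-\epsilon$. In posynomial form, the worst-case value is then overestimated by a factor of at most $e^\epsilon$.

This definition includes the direct and two-term methods of [HKB08] and their extension to larger groups. It also includes the simple conservative and best-pairs formulations of [SBH18]. It excludes inequalities that depend on $u$ other than through $z(u)$, as with decision rules [RHB+18] or the linearized perturbations of [SBH18].

### 1.3 Main results and outline

For $\epsilon>0$, let $\tau\in(0,1)$ solve $\tau-1-\log\tau=\epsilon$, and define
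$$\beta(\epsilon)=\frac1{1-\tau}=\frac1{1+W_0(-e^{-1-\epsilon})}. \tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $k\ge2$ and $\epsilon>0$.*

*(a) Some conservative robust LP approximation of size at most $Ck^5\beta(\epsilon)^{k-1}$, without auxiliary variables, has error at most $\epsilon$ for every $\mathcal U$.*

*(b) Let $\mathcal U=[0,1]^L$ with $L\ge k\lceil k\sqrt{2/\epsilon}\,\rceil$. Every conservative robust LP approximation with error at most $\epsilon$ for $\mathcal U$ has size at least $\beta(\epsilon)^{k-1}/(e\sqrt k)$.*

The polynomial factors matter when the size is itself polynomial in $k$. The second theorem covers that range.

**Theorem 2.** *Let $k\to\infty$, with $r/k\to\infty$ and $\log r=o(k)$, and let $\mathcal U=[0,1]^L$ with $L\ge k^2$. The infimum $\epsilon^\star$ of the errors for $\mathcal U$ of conservative robust LP approximations of size $r$ satisfies*
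$$e^{\epsilon^\star}=(1+o(1))\,\frac{k}{e\log(r/k)}.$$
*The same factor can be achieved for all uncertainty sets at once, without auxiliary variables.*

In §2 we reduce both theorems to statements about PWL approximation, by constructing a box on which auxiliary variables give almost no advantage. In §3 we treat PWL approximation of the $k$-term log-sum-exp function. Examples are in §4 and conclusions in §5. The longer proofs are in Appendix A.

## 2 Reduction to PWL approximation

### 2.1 Direct approximation

Let $N(k,\epsilon)$ be the least $r$ for which some maximum $h$ of $r$ affine functions satisfies
$$h(z)\le\mathbf{lse}(z)\le h(z)+\epsilon\qquad\text{for all }z\in\mathbf R^k. \tag{5}$$
The condition $\sup_u h(z(u))+\epsilon\le0$ is a conservative robust LP approximation of size $N(k,\epsilon)$. It has no auxiliary variables, and its error is at most $\epsilon$ for every $\mathcal U$.

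### 2.2 Box uncertainty

The direct approximation is essentially optimal even for boxes.

**Proposition 1.** *Let $n\ge1$ be an integer and $\mathcal U=[0,1]^L$ with $L\ge kn$. If a conservative robust LP approximation of size $r$ has error at most $\epsilon$ for $\mathcal U$, then*
$$r\ge N(k,\epsilon+2k/n^2).$$

See Appendix A.1 for the proof. It constructs an affine image of the box that lies in $\{z\mid\mathbf{lse}(z)\le0\}$ and nearly touches every supporting hyperplane of that set.

## 3 PWL approximation of the $k$-term log-sum-exp function

In fixed dimension, the order $\epsilon^{-(k-1)/2}$ is classical in polyhedral approximation of convex bodies [Dud74, Gru93]. We need estimates that are uniform in both $k$ and $\epsilon$.

The problem is equivalent to covering the probability simplex by Kullback–Leibler balls, with the center as the *first* argument of the divergence. Coverings with the center as the *second* argument are studied in [Tan22, ATP22]. In [Tan22] they are used to bound minimax regret, the logarithm of Shtarkov's sum [Sht87]. Our lower bound is an analogue for the first argument, obtained from the Landau distribution. Our upper bound uses the tilted Stirling ratio distribution that Yang and Barron [YB14] introduced for data compression.

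### 3.1 Definitions

Let $\Delta$ be the probability simplex in $\mathbf R^k$. For $p,q\in\Delta$, put
$$H(p)=-\sum_ip_i\log p_i,\qquad D(p\|q)=\sum_ip_i\log\frac{p_i}{q_i},\qquad \ell_p(z)=p^Tz+H(p).$$
The conjugate of $\mathbf{lse}$ is $-H$ on $\Delta$ and $+\infty$ elsewhere [BV04, §3.3]. Hence $\ell_p\le\mathbf{lse}$, and every affine minorant of $\mathbf{lse}$ lies below some $\ell_p$. In (5) we may therefore take $h=\max_j\ell_{p_j}$. Moreover,
$$\mathbf{lse}(z)-\ell_p(z)=D(p\|q),\qquad q_i=e^{z_i-\mathbf{lse}(z)}.$$
So (5) says that each positive $q\in\Delta$ satisfies $D(p_j\|q)\le\epsilon$ for some $j$.

We use two classical facts, with the convention $0^0=1$. The first is the series [CGH+96]
$$\beta(\epsilon)=\sum_{m=0}^\infty c_me^{-m\epsilon},\qquad c_m=\frac{m^me^{-m}}{m!}. \tag{6}$$
The second is that there is a real random variable $Z$ with
$$\mathbf E\,e^{mZ}=m^m\qquad\text{for all real }m\ge0. \tag{7}$$
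Its negative has the Landau distribution, a totally skewed 1-stable law [Lan44], [ST94, §1.2].

We also need some elementary properties of $\beta$. With $\eta=1-\tau$,
$$\epsilon\,\beta(\epsilon)^2=\tfrac12+\tfrac13\eta+\tfrac14\eta^2+\cdots.$$
The right side increases with $\epsilon$, and lies between $1/2$ and $1/(2\tau^2)$. Since $\tau\beta=\beta-1$, we obtain
$$\sqrt\epsilon\,\beta(\epsilon)\text{ is increasing},\qquad \frac1{\sqrt{2\epsilon}}\le\beta(\epsilon)\le1+\frac1{\sqrt{2\epsilon}}. \tag{8}$$

### 3.2 Number of pieces for a given error

**Proposition 2.** *There is an absolute constant $C$ such that, for all $k\ge2$ and $\epsilon,\delta>0$,*
$$\frac{\beta(\epsilon+\delta)^k}{\beta(\delta)}\le N(k,\epsilon)\le Ck^5\beta(\epsilon)^{k-1}.$$

The two inequalities are proved in Appendices A.2 and A.3.

*Proof of Theorem 1.* Part (a) follows from §2.1 and the upper bound. For (b), apply Proposition 1 with $n=\lceil k\sqrt{2/\epsilon}\,\rceil$, and then the lower bound with $\delta=\epsilon/k$. By (8),
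$$r\ge N(k,\epsilon+\epsilon/k)\ge\frac{\beta(\epsilon+2\epsilon/k)^k}{\beta(\epsilon/k)}\ge\frac{(1+2/k)^{-k/2}\beta(\epsilon)^k}{\sqrt k\,\beta(\epsilon)}\ge\frac{\beta(\epsilon)^{k-1}}{e\sqrt k}.\qquad\square$$

### 3.3 Randomized construction

The upper bound is based on the following way of drawing a slope.

> **given** $k\ge2$, $\epsilon>0$
>
> 1. draw independent integers $m_1,\ldots,m_k\ge0$ with $\mathbf P(m_i=m)=c_me^{-m\epsilon}/\beta(\epsilon)$
> 2. return $p=(m_1,\ldots,m_k)/\sum_im_i$, or any point of $\Delta$ if the sum is zero

We call $p$ a *random slope with parameter $\epsilon$*. We draw many independent random slopes, with a parameter slightly below the target error. We then add as further slopes those points of a finite grid that remain uncovered. This pattern of random choice followed by repair goes back to Rogers [Rog57]. We bound the number of slopes, not the time needed to find them.

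### 3.4 Error for a given number of pieces

**Proposition 3.** *Let $k\to\infty$, with $r/k\to\infty$ and $\log r=o(k)$. Then*
$$\inf\{e^\epsilon\mid N(k,\epsilon)\le r\}=(1+o(1))\,\frac{k}{e\log(r/k)}.$$

See Appendix A.4 for the proof.

*Proof of Theorem 2.* The upper bound follows from Proposition 3 and §2.1. For the lower bound, use Proposition 1 with $n=k$. This changes the error by only $2/k$. $\square$

## 4 Examples

### 4.1 The two-term method

The chain of two-term constraints in [HKB08, §2.2] implies
$$\sum_{i=1}^{k-2}\sup_ue^{z_i(u)}+\sup_u\bigl(e^{z_{k-1}(u)}+e^{z_k(u)}\bigr)\le1.$$
Take $\mathcal U=[0,1]^k$, $M>0$, and $z_i(u)=M(u_i-1-\sum_{j\ne i}u_j)-t$. Each $z_i$ has supremum $-t$, so the chain requires $t\ge\log(k-1)$. At each vertex of the box, at most one $z_i$ exceeds $-M-t$. So (1) already holds for $t=\log(1+(k-1)e^{-M})$.

Letting $M\to\infty$ shows that the worst-case factor of the method is at least $k-1$. By Theorem 2, the best factor with $r=k^a$ inequalities, for fixed $a>1$, is asymptotic to $k/(e(a-1)\log k)$. Polynomial size therefore improves on $k-1$ by a logarithmic factor, and no more.

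### 4.2 Some sizes

The errors in Table 1 are those that [HKB08] attain for $k=2$ with two to five pieces. The last two columns give the lower bound of Theorem 1(b), rounded down.

| $\epsilon$ | pieces for $k=2$ | $\beta(\epsilon)$ | $k=20$ | $k=50$ |
|---|---|---|---|---|
| 0.693 | 2 | 1.302 | $12$ | $2.1\times10^4$ |
| 0.223 | 3 | 1.893 | $1.5\times10^4$ | $1.9\times10^{12}$ |
| 0.109 | 4 | 2.517 | $3.4\times10^6$ | $2.3\times10^{18}$ |
| 0.065 | 5 | 3.139 | $2.2\times10^8$ | $1.1\times10^{23}$ |

Table 1: Lower bounds on the number of robust linear inequalities.

## 5 Conclusions

For approximations of the form (2), the worst-case size at error $\epsilon$ grows exponentially in $k$, with base exactly $\beta(\epsilon)$. Auxiliary variables cannot lower this base, even for boxes.

Three questions remain. We have not found the correct power of $k$ in Theorem 1. Our lower bounds do not cover approximations that need to be accurate only for ellipsoids. They also do not cover formulations outside (2), such as those with adjustable auxiliary variables.

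## A Proofs

### A.1 Proof of Proposition 1

Put $x_m=(m/n)^2$ for $m=1,\ldots,n$. Define two affine functions of $s\in[0,1]^{n-1}$:
$$v(s)=\log x_1+\sum_{m=1}^{n-1}s_m\log\frac{x_{m+1}}{x_m},\qquad \omega(s)=x_1+\sum_{m=1}^{n-1}s_m(x_{m+1}-x_m).$$

**Lemma 1.** *We have $e^{v(s)}\le\omega(s)$ for all $s\in[0,1]^{n-1}$. For each $x\in[0,1]$, some such $s$ satisfies $e^{v(s)}\ge x$ and $\omega(s)\le x+2/n^2$.*

*Proof.* For $s$ of the form $(1,\ldots,1,\lambda,0,\ldots,0)$, the point $(v(s),\omega(s))$ traces the polygon that interpolates the exponential function at the points $(\log x_m,x_m)$. The slopes of this polygon increase. Hence these vectors $s$ minimize $\omega(s)$ for a given value of $v(s)$. The polygon lies above the exponential function, which proves the first claim.

If $x\le x_1$, take $s=0$. If $x_m\le x\le x_{m+1}$, take the point of the polygon with $v(s)=\log x$. The interval $[\log x_m,\log x_{m+1}]$ has length at most $2/m$. The interpolation error is therefore at most $x_{m+1}(2/m)^2/8\le2/n^2$. $\square$

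We may assume $L=kn$, since any further parameters can be left unused. Write $u=(s^1,\ldots,s^k,a)$, with $s^i\in[0,1]^{n-1}$ and $a\in[0,1]^k$. For $R>0$, define the affine map
$$\zeta_i(u)=v(s^i)+1-\Omega-Ra_i,\qquad \Omega=\sum_{j=1}^k\omega(s^j).$$
Lemma 1 gives $\mathbf{lse}(\zeta(u))\le\log\Omega+1-\Omega\le0$. Applying this with $a=0$ also shows that $\zeta_i(u)\le-Ra_i$. Put $\delta=2k/n^2$.

**Lemma 2.** *For every $f\in\mathbf R^k$ there is $p\in\Delta$ such that*
$$\min_iz_i\ge-R\ \text{ and }\ \ell_p(z)\le-\delta\quad\Longrightarrow\quad f^Tz\le\sup_{u\in\mathcal U}f^T\zeta(u).$$

*Proof.* Write the positive part of $f$ as $\lambda p$, with $\lambda\ge0$ and $p\in\Delta$. Choose $s^i$ by Lemma 1 with $x=p_i$, so that $\Omega\le1+\delta$. Set $a_i=1$ if $f_i<0$, and $a_i=0$ otherwise.

If $f_i<0$, then $\zeta_i(u)\le-R\le z_i$, so $f_iz_i\le f_i\zeta_i(u)$. If $f_i>0$, then $\zeta_i(u)\ge\log p_i-\delta$. Therefore
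$$\sum_{f_i>0}f_i\zeta_i(u)\ge\lambda(-H(p)-\delta)\ge\lambda p^Tz=\sum_{f_i>0}f_iz_i.\qquad\square$$

Apply the approximation to the data $\zeta(u)-\epsilon\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Its error is at most $\epsilon$, so some $w$ satisfies (2). Let $p_1^R,\ldots,p_r^R$ be the slopes that Lemma 2 assigns to $f_1(w),\ldots,f_r(w)$.

Suppose that $\min_iz_i\ge-R$ and $\max_j\ell_{p_j^R}(z)\le-\delta$. By Lemma 2, $f_j(w)^T(z-\epsilon\mathbf 1)+g_j(w)\le0$ for all $j$. Then (3) gives $\mathbf{lse}(z)\le\epsilon$.

By compactness of $\Delta^r$, there is a sequence $R\to\infty$ along which each $p_j^R$ converges to some $p_j$. Put $h=\max_j\ell_{p_j}$. Since $\ell_p(z)$ is continuous in $p$, any $z$ with $h(z)<-\delta$ meets both conditions above for large $R$ in this sequence. Thus $h(z)<-\delta$ implies $\mathbf{lse}(z)\le\epsilon$.

Adding $t\mathbf 1$ to $z$ adds $t$ to both $h$ and $\mathbf{lse}$. Hence $h\le\mathbf{lse}\le h+\epsilon+\delta$ everywhere, and $r\ge N(k,\epsilon+\delta)$. $\square$

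### A.2 Proof of Proposition 2: lower bound

Let $Z=(Z_1,\ldots,Z_k)$ have independent coordinates satisfying (7). For every $p\in\Delta$ and real $t\ge0$,
$$\mathbf E\,e^{t\ell_p(Z)}=e^{tH(p)}\prod_i(tp_i)^{tp_i}=t^t. \tag{9}$$
The key point is that this value does not depend on $p$.

Suppose that $h=\max_{j\le r}\ell_{p_j}$ satisfies (5). For each integer $t\ge0$,
$$\mathbf E\Bigl(\sum_ie^{Z_i}\Bigr)^t\le e^{t\epsilon}\sum_{j=1}^r\mathbf E\,e^{t\ell_{p_j}(Z)}=re^{t\epsilon}t^t.$$
Multiply by $x^t/t!$, where $x=e^{-1-\epsilon-\delta}$, and sum over $t$. By (6), the right side sums to $r\beta(\delta)$. All terms are nonnegative, so the left side sums to
$$\mathbf E\exp\Bigl(x\sum_ie^{Z_i}\Bigr)=\Bigl(\sum_{m\ge0}\frac{m^mx^m}{m!}\Bigr)^k=\beta(\epsilon+\delta)^k.\qquad\square$$

### A.3 Proof of Proposition 2: upper bound

Write $D(p\|q)=\sum_iD_i$, with $D_i=p_i\log(p_i/q_i)-p_i+q_i$. For $q_i>0$, Taylor's theorem gives
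$$D_i\ge\frac{(p_i-q_i)^2}{2\max\{p_i,q_i\}}. \tag{10}$$

**Lemma 3.** *There is an absolute constant $\kappa>0$ such that, for $0<\epsilon\le\log k$ and every $q\in\Delta$, a random slope $p$ with parameter $\epsilon$ satisfies*
$$\mathbf P\bigl(D(p\|q)\le\epsilon\bigr)\ge\kappa\,k^{-7/2}\beta(\epsilon)^{1-k}.$$

*Proof.* We express the probability through a process built from samples of $q$. We then show that this process spends enough time just below zero.

*Step 1: change of measure.* Let $\xi_1,\xi_2,\ldots$ be independent samples from $q$. Let $\hat p_t$ be the empirical distribution of the first $t$ samples, and put
$$Y_t=t\bigl(D(\hat p_t\|q)-\epsilon\bigr).$$
Let $m$ be a nonnegative integer vector with sum $t\ge1$, supported in the support of $q$. The multinomial formula gives
$$\prod_ic_{m_i}e^{-m_i\epsilon}=c_t\,\mathbf P(t\hat p_t=m)\,e^{t(D(m/t\,\|\,q)-\epsilon)}.$$
So the probability in the lemma is at least $M/\beta(\epsilon)^k$, where
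$$M=\sum_{t\ge1}c_t\,\mathbf E\bigl[e^{Y_t};\,Y_t\le0\bigr]. \tag{11}$$
We must show that $M\ge\kappa k^{-7/2}\beta(\epsilon)$. Define
$$T=2k/\epsilon,\qquad d=\lceil1/(k\epsilon)\rceil,\qquad K=e^{5+\epsilon}(1+2k\epsilon).$$
Since $T\ge2k/\log k>5$, we have $d\le1+T/8\le T$.

*Step 2: downward jumps.* We claim that, for $1\le t\le T$,
$$\mathbf E\bigl[e^{-Y_{t+d}}\mid\xi_1,\ldots,\xi_t\bigr]\le K\qquad\text{on the event }Y_t>0. \tag{12}$$
On this event, set
$$\lambda=\frac{(1-1/k)\epsilon}{D(\hat p_t\|q)}<1-\frac1k,\qquad \pi=(1-\lambda)q+\lambda\hat p_t.$$
Then $\pi$ has the same support as $q$, and $\pi_i\ge q_i/k$. Convexity gives $D(\pi\|q)\le\epsilon$. By (10), with sums over the support,
$$\sum_i\frac{q_i^2}{\pi_i}=1+\sum_i\frac{(\pi_i-q_i)^2}{\pi_i}\le1+2k\epsilon.$$

The empirical distribution maximizes the likelihood, so
$$(t+d)\,D(\hat p_{t+d}\|q)\ge\sum_{j=1}^{t+d}\log\frac{\pi_{\xi_j}}{q_{\xi_j}}.$$
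By concavity of the logarithm, the first $t$ terms sum to at least $\lambda tD(\hat p_t\|q)=(1-1/k)t\epsilon$. Hence
$$e^{-Y_{t+d}}\le e^{t\epsilon/k+d\epsilon}\prod_{j=t+1}^{t+d}\frac{q_{\xi_j}}{\pi_{\xi_j}}.$$
The conditional expectation is at most $e^{2+d\epsilon}(1+2k\epsilon)^d$. Since $d-1<1/(k\epsilon)$, this is at most $K$, which proves (12).

*Step 3: visits just below zero.* For $t\ge T$,
$$\mathbf E\,D(\hat p_t\|q)\le\mathbf E\sum_{q_i>0}\frac{(\hat p_{t,i}-q_i)^2}{q_i}\le\frac{k-1}t\le\frac\epsilon2.$$
Markov's inequality gives $\mathbf P(Y_t\le0)\ge1/2$.

Fix $a\in\{1,\ldots,d\}$. Consider the times $a,a+d,a+2d,\ldots$, up to and including the first that is at least $T$. There are at most $T/d+2\le3T/d$ such times, and none exceeds $2T$. Let $A$ be the event that $Y_t\le0$ at one of them, and on $A$ let $\sigma$ be the first such time. Then $\mathbf P(A)\ge1/2$.

At the first time, $e^{-Y_a}\le e^{d\epsilon}\le K$. At each later time $t+d$, the event $\sigma=t+d$ implies $Y_t>0$, and (12) applies. Therefore $\mathbf E[e^{-Y_\sigma};A]\le3TK/d$. By the Cauchy–Schwarz inequality,
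$$\mathbf E[e^{Y_\sigma};A]\ge\frac{\mathbf P(A)^2}{\mathbf E[e^{-Y_\sigma};A]}\ge\frac d{12TK}.$$

*Step 4: summation.* The $d$ choices of $a$ involve disjoint sets of terms in (11). Stirling's inequality gives $c_t\ge1/(e\sqrt t)$. Also $1+2k\epsilon\le3k\epsilon d$, so $TK\le6e^{5+\epsilon}k^2d$. It follows that
$$M\ge\frac{d^2}{12TK\,e\sqrt{2T}}\ge\frac{d\sqrt\epsilon\,e^{-\epsilon}}{144\,e^6k^{5/2}}.$$
If $\epsilon\le1$, the last numerator is at least $1/(ek\sqrt\epsilon)$, and (8) gives $\beta(\epsilon)\le2/\sqrt\epsilon$. If $1\le\epsilon\le\log k$, it is at least $1/k$, and $\beta(\epsilon)\le2$. In both cases the numerator is at least $\beta(\epsilon)/(2ek)$. The lemma follows with $\kappa=1/(288e^7)$. $\square$

The next lemma reduces the covering problem to a finite grid.

**Lemma 4.** *For each integer $n\ge1$ there is a set $Q\subseteq\Delta$, with $|Q|\le k(n+1)^{k-1}$, that has the following property. For every positive $q\in\Delta$, some $q'\in Q$ satisfies*
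$$\sqrt{D(p\|q)}\le\sqrt{D(p\|q')}+5k^{3/2}/n\qquad\text{for all }p\in\Delta.$$

*Proof.* Let $Q$ consist of the points of $\Delta$ in which all coordinates but possibly one belong to $\{(m/n)^2\mid m=0,\ldots,n\}$. Given $q$, relabel so that $q_k\ge1/k$. Set $q_i'=(\lfloor n\sqrt{q_i}\rfloor/n)^2$ for $i<k$, and $q_k'=1-\sum_{i<k}q_i'$. Then
$$0\le q_i-q_i'\le2\sqrt{q_i}/n\quad(i<k),\qquad 0\le q_k'-q_k\le2\sqrt k/n.$$

Write $D=D(p\|q)$ and $D'=D(p\|q')$. We may assume $D'<\infty$. Since $\log x\le x-1$,
$$D-D'\le\sum_i\frac{p_i(q_i'-q_i)}{q_i}=\sum_i\frac{(p_i-q_i)(q_i'-q_i)}{q_i}.$$
A term of the last sum with $i<k$ is positive only if $p_i<q_i$. By (10), it is then at most $2\sqrt{2D_i}/n$. These terms sum to at most $2\sqrt{2kD}/n$. By (10) again, $|p_k-q_k|\le\sqrt{2D}$, so the last term is at most $2k\sqrt{2kD}/n$.

Thus $D-D'\le5k^{3/2}\sqrt D/n$. If $D>D'$, dividing by $\sqrt D+\sqrt{D'}$ gives the claim. Otherwise the claim is immediate. $\square$

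We can now prove the upper bound. If $\epsilon\ge\log k$, then $h(z)=\max_iz_i$ satisfies (5), so $N(k,\epsilon)\le k$. Otherwise put
$$\epsilon'=(1-1/k)^2\epsilon,\qquad n=\lceil5k^{5/2}/\sqrt\epsilon\,\rceil.$$
By Lemma 4, it suffices to find slopes such that each $q'\in Q$ has $D(p\|q')\le\epsilon'$ for one of them. From (8),
$$n+1\le10k^{5/2}\beta(\epsilon)\le k^6\beta(\epsilon),\qquad \beta(\epsilon')^{k-1}\le e\,\beta(\epsilon)^{k-1}.$$
In particular, $|Q|\le k^{6k}\beta(\epsilon)^{k-1}$.

By Lemma 3, a random slope with parameter $\epsilon'$ covers any given $q'$ with probability at least $\theta=(\kappa/e)k^{-7/2}\beta(\epsilon)^{1-k}$. Draw $\lceil6k\log k/\theta\rceil$ such slopes independently. The expected number of uncovered points is at most $|Q|k^{-6k}\le\beta(\epsilon)^{k-1}$. Fix an outcome with no more than this many, and add each uncovered point as a slope. The total is $O(k^{9/2}\log k)\,\beta(\epsilon)^{k-1}$, with an absolute implied constant. $\square$

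### A.4 Proof of Proposition 3

Put $\Lambda=\log(r/k)$, so that $\Lambda\to\infty$ and $\Lambda=o(k)$.

*Lower bound.* We combine (9) with the deletion method of probabilistic combinatorics. Suppose that $h=\max_{j\le r}\ell_{p_j}$ satisfies (5). Let $Z$ be as in Appendix A.2, and put $t=\Lambda+\sqrt\Lambda$. By (9) and Markov's inequality,
$$\mathbf P\bigl(\ell_{p_j}(Z)>\log(et)\bigr)\le e^{-t}.$$
For each $j$ for which this event occurs, select the first index in the support of $p_j$. The set $I$ of selected indices has $\mathbf E|I|\le re^{-t}=ke^{-\sqrt\Lambda}$.

All slopes are nonnegative. Decreasing the coordinates in $I$ far enough therefore gives a point at which $h\le\log(et)$. Applying (5) there yields
$$\sum_{i\notin I}e^{Z_i}\le e^{1+\epsilon}t.$$
By (7), $\mathbf E\,e^{Z_i}=1$ and $\mathbf E\,e^{2Z_i}=4$. The Cauchy–Schwarz inequality gives
$$\mathbf E\sum_{i\in I}e^{Z_i}\le\sqrt{4k\,\mathbf E|I|}\le2ke^{-\sqrt\Lambda/2}.$$
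Taking expectations, we conclude that
$$e^\epsilon\ge\frac{k\bigl(1-2e^{-\sqrt\Lambda/2}\bigr)}{e(\Lambda+\sqrt\Lambda)}=(1-o(1))\frac k{e\Lambda}.$$

*Upper bound.* Divide the coordinates into $G=\lceil k/\Lambda^2\rceil$ nonempty blocks, each of size at most $b=\lceil k/G\rceil$. Then
$$\tfrac12\min\{k,\Lambda^2\}\le b\le\Lambda^2+1,\qquad \Lambda/b\to0,\qquad Gb=(1+o(1))k.$$
Choose $\epsilon'$ so that $\beta(\epsilon')=\exp\bigl((\Lambda-\sqrt\Lambda)/b\bigr)$. The corresponding $\tau$ in (4) is $(1+o(1))\Lambda/b$. Hence
$$e^{\epsilon'}=\frac{e^{\tau-1}}\tau=(1+o(1))\frac b{e\Lambda}.$$

By Proposition 2, the log-sum-exp function of each block has a lower approximation with error at most $\epsilon'$ and at most $Cb^5e^{\Lambda-\sqrt\Lambda}$ pieces. For large $k$, this number is at most $e^\Lambda$. Let $h$ be the maximum of the $G$ block approximations. It has at most $Ge^\Lambda\le r$ pieces, and
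$$h\le\mathbf{lse}\le h+\epsilon'+\log G.$$
Its factor is $Ge^{\epsilon'}=(1+o(1))\,k/(e\Lambda)$. $\square$
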